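# Polynomial Complexity Filtering of Superposed Two-State TP2 Markov Chains: A Network Flow Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers Bayesian filtering of $L$ independent, non-identical two-state Markov chains that are observed through their sum. The optimal Hidden Markov Model (HMM) filter propagates $2^L$ probabilities. Suppose that the transition matrices are totally positive of order 2 (TP2) and that the likelihood is log-concave in the sum. We show that posterior probabilities can then be computed to relative error $\epsilon$ by a randomized algorithm whose cost is polynomial in $L$, $1/\epsilon$ and the number of observations. No condition on mixing or signal-to-noise ratio is needed. Next, for TP2 matrices with entries bounded away from zero, and a class of sensors that includes Gaussian, Poisson and noiseless ones, we prove that the filter forgets its prior at a geometric rate independent of $L$, along every observation sequence. This gives arbitrarily tight sample path bounds whose cost per step is polynomial in $L$ and does not grow with time. Finally, for time-varying models, approximate filtering becomes NP-hard if any one of four assumptions is dropped: TP2, two states, equal gains, or log-concavity.

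## I. Introduction

This paper concerns the estimation of many Markov chains from measurements of their sum. Let $x_k=(x_k^{(1)},\dots,x_k^{(L)})\in\{0,1\}^L$ collect the states of $L$ independent chains at time $k$, each with its own transition probabilities. The basic observation model is

$$y_k=\sum_{l=1}^L x_k^{(l)}+v_k,\qquad v_k\sim N(0,\sigma^2)\ \text{iid}.\tag{1}$$

Such models describe ion channels in a membrane patch, blinking fluorophores, and on-off traffic sources that share a link.

The joint chain has $X=2^L$ states. Let $P_k$ be its transition matrix and $B_k$ the diagonal matrix of likelihoods of $y_k$. The posterior $\pi_k(x)=\mathbb P(x_k=x\mid y_{1:k})$ satisfies

$$\pi_k=\frac{B_kP_k'\pi_{k-1}}{\mathbf 1'B_kP_k'\pi_{k-1}}.\tag{2}$$

Each observation couples all the chains, so $\pi_k$ does not factorize. Even when the Kronecker structure of $P_k$ is used, one step of (2) takes $O(L2^L)$ operations [2].

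### Motivation and Main Results

Krishnamurthy and Rojas [1] asked for reduced complexity filters that provably bound the optimal filter on every sample path. For TP2 chains they constructed likelihood ratio bounds of cost $O(XR)$ from matrices of rank $R$. Their large scale example is a sum of TP2 chains in Gaussian noise.

Two difficulties remain for such sums. The cost $O(XR)$ is still exponential in $L$. Moreover, the sum sensor does not preserve the multivariate order used in [1] (see Sec. II-C). We therefore ask: *Can the posterior be sandwiched to any prescribed accuracy at a cost polynomial in $L=\log_2X$?*

We answer this for two-state chains, through four results.

1. *Polynomial complexity inference.* Theorem 1 assumes TP2 matrices, independent initial states, and a likelihood that is log-concave in the sum. It gives a fully polynomial randomized approximation scheme for the likelihood of the data and for filtered and smoothed probabilities. It also gives a sampler for posterior trajectories. The chains may be time-varying and arbitrarily slow, and the sensor may be noiseless.

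2. *Dimension-free forgetting.* Theorem 2 assumes TP2 matrices with entries at least $\eta>0$, and a real-rootedness condition on the sensor that (1) satisfies for every $\sigma$. If $\tilde\pi_k$ is the filter restarted at time $k-n$ from any distribution, then for every observation sequence and every state $x$,
$$\gamma\,\tilde\pi_k(x)\le\pi_k(x)\le\gamma^{-1}\tilde\pi_k(x),\qquad \gamma=\bigl(1-(1-\eta^4)^n\bigr)^L .$$
The memory of the filter is thus $O(\log L)$ for fixed $\eta$. The classical estimate is exponential in $L$.

3. *A real time filter.* Under the assumptions of Theorem 2, Theorem 3 computes lower and upper bounds that hold with high probability and whose ratio is $e^{2\epsilon}$. The cost per step is polynomial in $L$, $1/\eta$ and $1/\epsilon$, and is independent of $k$.

4. *Limits of tractability.* Theorem 4 shows that, for time-varying models, constant accuracy is NP-hard once we allow non-TP2 matrices, three-state TP2 chains, gains in $\{1,2\}$, or likelihoods that are not log-concave.

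These are complexity results. The polynomials have high degree, and we make no claim of practical speed. Chains with more than two states are covered only in special cases, which do not include the five-state numerical example of [1].

### Related Work

Model (1) is a factorial HMM [2]. Exact algorithms for factorial HMMs work with the full joint distribution [2], [5]. Variational methods and Gibbs sampling [2], convex relaxations [6], and projection onto product distributions [7] are cheaper. They are not known to reach a prescribed accuracy in polynomial time. The dimension-free guarantees of [8], [9] require local sensors and weak interactions, whereas (1) couples every pair of chains with strength $1/\sigma^2$.

Identical chains can be lumped into occupation numbers, as in collective graphical models [10]. A recent filter [11] applies occupation numbers to non-identical chains and is described as exact. However, it rebuilds the predictor from the component marginals at each step, which discards the posterior dependence retained by (2). We are not aware of an earlier polynomial time approximation scheme for (1) with non-identical chains.

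Pathwise filter stability is classically proved with Birkhoff's contraction coefficient [12]. For a product of $L$ chains this coefficient is typically exponentially close to one. So is the Dobrushin coefficient, which is used in [1].

Our proofs draw on several earlier ideas:

- The counting algorithms are due to Jerrum, Sinclair and Vigoda [3] and to Chen and Liu [4]. Our contribution in Theorem 1 is the reduction to them.
- Differencing in time turns interval constraints into flow conservation [13]. Differenced observations are used for factorial HMMs in [6].
- The passage from orientations to permanents follows [14].
- Theorem 2 expands two copies of a distribution over pairings of coordinates. Such expansions appear in the work of van den Berg and Gandolfi [15] and McQuillan [16]. The Gaussian case of our Lemma 1 is essentially the Curie–Weiss representation in [15].

## II. Signal Model and Assumptions

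### A. Signal Model

Chain $l$ moves from time $k-1$ to time $k$ according to a stochastic matrix $A_k^{(l)}$ indexed by $\{0,1\}$. Thus $P_k=A_k^{(1)}\otimes\cdots\otimes A_k^{(L)}$. Write $|x|=\sum_lx^{(l)}$.

Observations are conditionally independent given the states. The likelihood of the realized observation $y_k$ is a function, not identically zero, of the form

$$B_k(x)=b_k(|x|)\prod_{l=1}^Lc_k^{(l)}(x^{(l)}).\tag{3}$$

Here $b_k\ge0$ describes the sensor that measures the sum. The arbitrary factors $c_k^{(l)}\ge0$ describe optional sensors attached to individual chains.

A *cylinder event* prescribes the values of some of the variables $x_t^{(l)}$, $1\le t\le k$. Examples are $\{x_k=x\}$ and $\{x_k^{(l)}=1\}$.

In complexity statements the model is given by tables of rational numbers, and costs are also polynomial in their bit length. For (1) we have $b_k(s)\propto r_k^sq^{s^2}$, with $q=e^{-1/(2\sigma^2)}$ and $r_k=e^{y_k/\sigma^2}$. One rounds $q$ and $r_k$, which preserves the assumptions below.

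### B. Assumptions

Each assumption refers to all $k$ and $l$.

- **(A1)** $A_k^{(l)}$ is TP2, that is, $\det A_k^{(l)}\ge0$.
- **(A2)** $b_k$ is log-concave: its support is an interval and $b_k(s)^2\ge b_k(s-1)b_k(s+1)$.
- **(A3)** The polynomial $\sum_{s=0}^L\binom Ls b_k(s)z^s$ has only real zeros.
- **(A4)** $A=A_k^{(l)}$ has positive entries and $A_{01}A_{10}\ge\theta A_{00}A_{11}$, for a fixed $\theta\in(0,1]$.

Every sampled continuous time two-state chain satisfies (A1), since $\det e^{Qt}>0$. If all entries are at least $\eta$, then (A4) holds with $\theta=\eta^2$.

Assumption (A3) says that $b_k(|x|)$ is proportional to a strongly Rayleigh measure [17]. It implies (A2) by Newton's inequalities.

*Examples of (A3).* Suppose $p$ has nonnegative coefficients and only real zeros. Then so does $ap+zp'$ for $a\ge0$, by Rolle's theorem applied to $|z|^ap(z)$ on $z\le0$. Hence (A3) is preserved when $b(s)$ is multiplied by $a+s$ with $a\ge0$. By reversal it is preserved under multiplication by $a-s$ with $a\ge L$. It is also preserved under multiplication by $r^s$ with $r>0$, and under nonzero limits. The following sensors satisfy (A3).

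1. *Gaussian noise of any variance.* The factor $q^{s^2}$ is a limit of powers of $1-s^2/a^2$.
2. *Poisson counts* with mean $a+a's$, where $a,a'\ge0$. Here $b(s)\propto(a+a's)^ye^{-a's}$.
3. *Imperfect counting.* A chain in state $i$ is counted independently with probability $p_i$. The polynomial is $\binom Ly(p_0+p_1z)^y(1-p_0+(1-p_1)z)^{L-y}$. The noiseless sensor is the case $p_0=0$, $p_1=1$.

### C. Why Stochastic Dominance Does Not Suffice

Take $L=2$, let all transition probabilities equal $1/2$, and observe $y_1=1$ in (1). By symmetry, the conditional mean of $x_1^{(2)}$ is $1/2$.

Now replace the first matrix by the matrix with both rows $(1,0)$. This is a lower bound in the copositive order of [1]. The conditional mean of $x_1^{(2)}$ becomes $1/(1+q)>1/2$.

So lowering one chain raises the estimate of the other. The componentwise bound in Theorem 2(ii) of [1] therefore needs a further hypothesis on the sensor, one that excludes (1). The bounds below are multiplicative and use no order on the states.

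## III. Polynomial Complexity Inference via Network Flows

The main result of this section is Theorem 1, which identifies the likelihood of the data with a weighted count of flows.

### A. Some Preliminary Definitions

A *network* $G$ is a directed graph in which each arc $e$ has an integer capacity $d_e$ and a table of nonnegative weights $w_e(0),\dots,w_e(d_e)$. A *circulation* assigns a flow $f_e\in\{0,\dots,d_e\}$ to each arc, so that inflow equals outflow at every node. Define

$$Z(G)=\sum_{\text{circulations }f}\ \prod_ew_e(f_e).$$

A *fully polynomial randomized approximation scheme* (FPRAS) returns a quantity within a factor $e^{\pm\epsilon}$ with probability at least $1-\delta$. Its cost is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. Throughout, $\epsilon,\delta\in(0,1)$.

**Result 1.**

(i) [3] The permanent of a nonnegative matrix has an FPRAS.

(ii) [4, Corollary C.22] $Z(G)$ has an FPRAS when the tables are listed explicitly and each is nonzero and log-concave with interval support.

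### B. Main Result

> **Theorem 1 (Polynomial Complexity Inference).** Assume (A1), (A2), and that the initial states are independent. Let $y_{1:k}$ be any observation sequence with likelihood $p(y_{1:k})>0$.
>
> 1. $p(y_{1:k})=Z(G)$ for an explicit network $G$ with $O(kL)$ arcs, log-concave tables and capacities at most $L$.
> 2. There is an FPRAS for $p(y_{1:k})$, and for $\mathbb P(E\mid y_{1:k})$ for any given cylinder event $E$.
> 3. A trajectory $x_{1:k}$ can be sampled within total variation distance $\epsilon$ of its posterior law, at a cost polynomial in $L$, $k$ and $1/\epsilon$.
> 4. For the Gaussian sensor (1), $p(y_{1:k})$ is within a factor $e^{\pm\epsilon}$ of an explicit multiple of the permanent of a nonnegative matrix of order $O(kL+k\sigma^2\log(2kL/\epsilon))$.

Statement 2 covers filtering and smoothing, including the conditional mean of every chain. Statement 4 shows that, for Gaussian noise of polynomially bounded variance, Result 1(i) alone is enough.

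*Intuition.* The network has one hub for each time instant. A chain borrows a unit of flow from the current hub when it switches on, and returns it to the current hub when it switches off. Conservation forces the flow between consecutive hubs to equal the number of chains that are on. The sensor, which couples all $L$ chains, thereby becomes a weight on a single arc.

*Why TP2?* A chain can remain on by returning its unit and borrowing another at the same instant. This route necessarily has weight $A_{01}A_{10}/A_{00}$. The direct route must supply the rest of $A_{11}$, namely $\det A/A_{00}$. This is nonnegative exactly when $A$ is TP2.

*Remarks.*

(i) The theorem holds for each fixed observation sequence, so the matrices may depend on past observations. With a noiseless sensor this allows chains that interact through their total. An example is an epidemic with individual infection and recovery probabilities that sum to at most one.

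(ii) Consider a birth–death chain on $\{0,\dots,S-1\}$ with birth rate $\lambda(S-1-i)$, death rate $\mu i$ and known initial state. It is a sum of $S-1$ independent two-state chains. A sum of $L$ such chains is therefore covered, at a cost polynomial in $SL$.

## IV. Dimension-Free Sample Path Bounds

The cost in Theorem 1 grows with $k$. This section shows that a short window of observations determines the posterior to high relative accuracy.

> **Theorem 2 (Sample Path Bounds).** Assume (A1), (A3) and (A4), and let $1\le n\le k$. Let $\pi_k$ and $\tilde\pi_k$ be obtained by running (2) on $y_{k-n+1:k}$ from any two distributions at time $k-n$. Then for every observation sequence and every $x\in\{0,1\}^L$,
> $$\gamma_n\,\tilde\pi_k(x)\le\pi_k(x)\le\gamma_n^{-1}\,\tilde\pi_k(x),\qquad\gamma_n=\bigl(1-(1-\theta^2)^n\bigr)^L.\tag{4}$$
> In particular, $\|\pi_k-\tilde\pi_k\|_{\rm TV}\le L(1-\theta^2)^n$.

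The two initial distributions need not be products, and the observations need not have been generated by the model. Summing (4) shows that the conditional mean of every nonnegative function of the state is sandwiched in the same way.

*Intuition.* Run two copies of the model from initial states that differ in one chain. The sensor can pass this discrepancy from chain to chain. The proof shows that the asymmetry between the copies is always carried by at most two chains. At each step both lose their memory with relative weight at least $\theta^2$, whatever the value of $L$.

*How sharp is the theorem?* Let every chain switch with probability $p<1/2$, so that $\theta=p^2/(1-p)^2$.

- Suppose that the sensor reports at each time that all chains agree. The filter reduces to a $2\times2$ matrix with entries $(1-p)^L$ and $p^L$, and its memory is of order $\theta^{-L/2}$. Some condition on the sensor is therefore necessary.
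- Suppose that $L=2$ and a noiseless sensor always reports $1$. The filter forgets at rate $(1-\theta)/(1+\theta)$. So $\theta^2$ in (4) cannot be improved beyond order $\theta$.

Theorems 1 and 2 lead to the following filter.

**Algorithm 1: Bounds on $\pi_k(E)$ for a cylinder event $E$ at time $k$.**

- *Step 0 (offline).* Set $n=\lceil\theta^{-2}\log(4L/\epsilon)\rceil$.
- *Step 1.* Build the network of Theorem 1 for $y_{k-n+1:k}$, with all chains off at time $k-n$.
- *Step 2.* Compute an estimate $\hat\pi$ of the posterior probability of $E$ in this model, with accuracy $\epsilon/2$ and failure probability $\delta$.
- *Step 3.* Output $\underline\pi=e^{-\epsilon}\hat\pi$ and $\bar\pi=e^{\epsilon}\hat\pi$.

> **Theorem 3 (Real Time Filter).** Assume (A1), (A3) and (A4). For every prior, every observation sequence and every $k\ge n$, Algorithm 1 satisfies
> $$\underline\pi\le\pi_k(E)\le\bar\pi$$
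> with probability at least $1-\delta$ over its own random choices. Its cost is polynomial in $L$, $1/\theta$, $1/\epsilon$ and $\log(1/\delta)$, and does not depend on $k$.

For $k<n$ and independent initial states, Theorem 1 applies directly. Errors do not accumulate, because only the last $n$ observations and their model tables are carried forward.

## V. Limits of Tractability

We now show that none of the four structural assumptions of Theorem 1 can be removed. By *approximate filtering* we mean estimating a given marginal $\mathbb P(x_k^{(l)}=i\mid y_{1:k})$ to additive error $1/3$, with success probability $2/3$. The initial state is known, and $y_{1:k}$ has positive probability.

> **Theorem 4 (Hardness).**
>
> 1. Unless NP = RP, approximate filtering has no polynomial time algorithm when the time-varying models of Theorem 1 are extended in any one of the following ways:
>    - (a) the sensor measures $\sum_lg_lx_k^{(l)}$ with gains $g_l\in\{1,2\}$;
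>    - (b) the chains are TP2 on $\{0,1,2\}$;
>    - (c) the two-state matrices need not be TP2;
>    - (d) the functions $b_k$ need not be log-concave.
> 2. The same holds for a noiseless sum of time-homogeneous TP2 chains whose number of states is part of the input.
> 3. Under the assumptions of Theorem 1, exact evaluation of $p(y_{1:k})$ is #P-hard.

Statement 2 shows that total positivity alone does not make the multivariate model of [1] tractable. Statement 3 explains why Theorem 1 is an approximation result. These are worst case statements, and they leave room for other tractable subclasses.

## VI. Discussion

A sum of non-identical two-state TP2 chains, seen through a log-concave sensor, can be filtered to any accuracy at a cost polynomial in the logarithm of the number of states. Under (A3) and (A4), the cost per step is also independent of time. In both proofs, total positivity enters as the nonnegativity of the weight with which a chain keeps its memory.

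Three questions remain open. The first is whether (4) holds for all log-concave sensors. The second is whether a simple Gibbs sampler can replace the counting algorithms. The third is whether dimension-free forgetting holds for a fixed positive multi-state matrix, such as the one in the numerical example of [1].

## Appendix: Proofs

### A. Proof of Theorem 1

*Statement 1.* Replace $A_1^{(l)}$ by the matrix whose two rows equal the law of $x_1^{(l)}$. We may then take $x_0=0$.

The network has hubs $h_1,\dots,h_{k+1}$, and nodes $\mathrm{in}_t^l$ and $\mathrm{out}_t^l$ for $1\le t\le k$ and $1\le l\le L$. With $A=A_t^{(l)}$, its arcs are as follows.

| Arc | Direction | Range | Table |
|---|---|---|---|
| state | $\mathrm{in}_t^l\to\mathrm{out}_t^l$ | $1\le t\le k$ | $(c_t^{(l)}(0),\,c_t^{(l)}(1))$ |
| on | $h_t\to\mathrm{in}_t^l$ | $1\le t\le k$ | $(A_{00},\,A_{01})$ |
| off | $\mathrm{out}_{t-1}^l\to h_t$ | $2\le t\le k$ | $(1,\,A_{10}/A_{00})$ |
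| stay | $\mathrm{out}_{t-1}^l\to\mathrm{in}_t^l$ | $2\le t\le k$ | $(1,\,\det A/A_{00}^2)$ |
| final | $\mathrm{out}_k^l\to h_{k+1}$ | | $(1,\,1)$ |
| sensor | $h_{t+1}\to h_t$ | $1\le t\le k$ | $(b_t(0),\dots,b_t(L))$ |

If $A_{00}=0$, then (A1) forces both rows of $A$ to equal $(0,1)$. In that case use the table $(1,1)$ for the off arc and $(1,0)$ for the stay arc. All tables are nonnegative by (A1). The sensor tables are log-concave by (A2), and tables of length two are trivially so.

Given a circulation, let $x_t^{(l)}$ be the flow on the state arc. Consider the set consisting of all hubs and in-nodes with time index at most $t$, and all out-nodes with index less than $t$. The only arcs leaving this set are the state arcs of time $t$. The only arc entering it is the sensor arc of time $t$. That sensor arc therefore carries $|x_t|$.

Conversely, fix $x_{1:k}$ and choose the on, off, stay and final flows so that conservation holds at the in-nodes and out-nodes. For each chain, the on flow minus the off flow at time $t$ equals $x_t^{(l)}-x_{t-1}^{(l)}$. Giving the sensor arcs the flows $|x_t|$ then yields conservation at every hub.

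It remains to sum over the on, off and stay flows for each $(l,t)$. At $t=1$ only the on arc is present, and it has the correct weight. Let $t\ge2$ and $A_{00}>0$. The transitions $0\to0$, $0\to1$ and $1\to0$ each have one routing, of weight $A_{00}$, $A_{01}$ and $A_{00}\cdot A_{10}/A_{00}=A_{10}$ respectively. The transition $1\to1$ has two routings, of total weight

$$A_{00}\,\frac{\det A}{A_{00}^2}+A_{01}\,\frac{A_{10}}{A_{00}}=A_{11}.$$

If $A_{00}=0$, the four weights are $0,1,0,1$, which are again the entries of $A$. Hence

$$Z(G)=\sum_{x_{1:k}}\ \prod_{t=1}^kP_t(x_{t-1},x_t)B_t(x_t)=p(y_{1:k}).$$

*Statement 2.* To impose $E$, set the excluded entries of the state tables to zero, and call the resulting network $G_E$. Then $\mathbb P(E\mid y_{1:k})=Z(G_E)/Z(G)$. If some table vanishes identically, then $Z(G_E)=0$. Otherwise apply Result 1(ii) to both networks, with parameters $\epsilon/2$ and $\delta/2$.

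*Statement 3.* We use the standard reduction of sampling to counting [18]. Draw the $kL$ bits one at a time. At each step, estimate the weights of the two extensions with accuracy $\epsilon/(8kL)$, each with failure probability $\epsilon/(4kL)$. Choose the bit in proportion to these estimates. Each step can be coupled with an exact draw except with probability $\epsilon/(kL)$. A union bound completes the argument.

*Statement 4.* Write $b_t(s)\propto r_t^sq^{s^2}$, and absorb $r_t$ into each $c_t^{(l)}(1)$. Let $M=L+\lceil\sigma^2\log(2kL/\epsilon)\rceil$. Replace each sensor arc by $M$ unit capacity arcs in each direction, with tables $(1,q^{2i-1})$ for $i=1,\dots,M$.

The cut argument above shows that the net flow from $h_{t+1}$ to $h_t$ is $|x_t|$. The total weight of net flow $s$ is the coefficient of $z^s$ in the finite Jacobi triple product identity [19]:

$$\prod_{i=1}^M(1+q^{2i-1}z)(1+q^{2i-1}z^{-1})=\sum_{s=-M}^Mq^{s^2}\binom{2M}{M+s}_{q^2}z^s.$$

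The coefficients on the right are Gaussian binomial coefficients. For $0\le s\le L$,

$$\binom{2M}{M+s}_{q^2}\Big/\binom{2M}{M}_{q^2}=\prod_{i=1}^s\frac{1-q^{2(M-i+1)}}{1-q^{2(M+i)}}\in\bigl[1-Lq^{2(M-L)},\,1\bigr].$$

Our choice of $M$ gives $Lq^{2(M-L)}\le\epsilon/(2k)$. So, apart from a known constant, the weight of every trajectory changes by a factor in $[e^{-\epsilon},1]$.

The new network $G'$ has $O(kL+kM)$ arcs, all of capacity one. Let $d(a)$ be the outdegree of node $a$. Form a square matrix with one row for each arc and $d(a)$ columns for each node $a$. The row of an arc $e:a\to a'$ has entry $w_e(0)$ in the columns of $a$, entry $w_e(1)$ in the columns of $a'$, and zeros elsewhere.

A choice of flows in $\{0,1\}$ assigns to node $a$ its unused outgoing arcs and its used incoming arcs. There are $d(a)$ of these exactly when flow is conserved at $a$. They can then be matched to the columns of $a$ in $d(a)!$ ways. The permanent therefore equals $Z(G')\prod_ad(a)!$. ∎

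### B. Proof of Theorem 2

We start with the consequence of (A3) that the proof needs. Write $(j)_r=j(j-1)\cdots(j-r+1)$.

**Lemma 1.** Let $b\ge0$ satisfy (A3), and let $m,N\ge0$ with $m+N\le L$. There are constants $\kappa_r\ge0$ such that

$$b(m+j)\,b(m+N-j)=\sum_{0\le r\le N/2}\kappa_r\,(j)_r(N-j)_r,\qquad j=0,\dots,N.\tag{5}$$

*Proof.* Put $\beta_j=b(m+j)$. Differentiating the polynomial in (A3) deletes the first term of the sequence $b$ and lowers $L$ by one, up to a constant factor. Reversing the polynomial reverses the sequence. Both operations keep the zeros real, unless the result is identically zero.

Hence either $\beta\equiv0$, in which case (5) is trivial, or $\sum_j\binom Nj\beta_jz^j$ is a positive multiple of $\prod_{i=1}^N(\alpha_i+\lambda_iz)$ with $\alpha_i,\lambda_i\ge0$. The right hand sides of (5) form a finitely generated cone, which is closed. By continuity we may assume that all $\alpha_i,\lambda_i$ are positive, and then rescale so that $\alpha_i=1$.

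Let $S$ and $T$ be independent uniformly random $j$-element subsets of $\{1,\dots,N\}$. Then

$$\beta_j=\beta_0\,\mathbb E\prod_{i\in S}\lambda_i,\qquad\beta_{N-j}=\beta_N\,\mathbb E\prod_{i\in T}\lambda_i^{-1}.$$

Let $D=|S\setminus T|$. List $S\setminus T$ as $i_1,\dots,i_D$ and $T\setminus S$ as $i'_1,\dots,i'_D$, in independent random orders. Given $D$, these form a uniformly random sequence of $2D$ distinct indices. With $\xi_a=\lambda_{i_a}/\lambda_{i'_a}-1$, we obtain

$$\beta_j\beta_{N-j}=\beta_0\beta_N\,\mathbb E\prod_{a=1}^D(1+\xi_a)=\beta_0\beta_N\sum_{r\le N/2}\mu_r\,\mathbb E\binom Dr .$$

Here $\mu_r$ is the mean of $\xi_1\cdots\xi_r$ over a uniformly random sequence of $2r$ distinct indices. It does not depend on $j$. Averaging over the interchanges $i_a\leftrightarrow i'_a$ gives

$$\mu_r=\mathbb E\prod_{a=1}^r\frac{(\lambda_{i_a}-\lambda_{i'_a})^2}{2\lambda_{i_a}\lambda_{i'_a}}\ge0.$$

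Finally, $r$ given indices all avoid $T$ with probability $(N-j)_r/(N)_r$. So $\mathbb E\binom Dr=(j)_r(N-j)_r/(r!\,(N)_r)$, which proves (5). ∎

*Two copies of the model.* Consider functions of a pair $(x,\bar x)$ of states. The $l$-th coordinate $\omega_l=(x^{(l)},\bar x^{(l)})$ takes four values, which we denote by $00$, $11$, $+=(1,0)$ and $-=(0,1)$. A function is *symmetric* if it is unchanged when $x$ and $\bar x$ are interchanged.

A *block* is one of the following indicator functions.

- A *fixed block* indicates $\omega_l=00$, or indicates $\omega_l=11$.
- A *single* indicates $\omega_l\in\{+,-\}$.
- A *pair* indicates $(\omega_l,\omega_{l'})\in\{(+,-),(-,+)\}$.
- A *marked single* indicates $\omega_l=+$, or indicates $\omega_l=-$.
- A *marked pair* indicates $(\omega_l,\omega_{l'})=(+,-)$, for an ordered pair $l\ne l'$.

Unmarked blocks are symmetric. A *diagram* is a product of blocks whose coordinate sets partition $\{1,\dots,L\}$ and of which exactly one is marked. Let $\mathcal D$ be the set of nonnegative linear combinations of diagrams.

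Suppressing the time index, the prediction and update operators for two copies are

$$(\mathcal P\Psi)(x,\bar x)=\sum_{u,\bar u}\Psi(u,\bar u)P(u,x)P(\bar u,\bar x),\qquad(\mathcal B\Psi)(x,\bar x)=B(x)B(\bar x)\Psi(x,\bar x).$$

Both are linear, and both preserve nonnegativity and symmetry.

**Lemma 2 (Update).** Under (A3), $\mathcal B$ maps $\mathcal D$ into $\mathcal D$.

*Proof.* Fix a diagram. The factor $c^{(l)}(x^{(l)})c^{(l)}(\bar x^{(l)})$ has the same value at $+$ and $-$, so it is constant on the support of the diagram.

Let $N$ be the number of singles. Let $m$ be the number of pairs plus the number of fixed blocks of type $11$. The marked block is included in these counts. At a point of the support where $j$ singles have the value $+$, we have $|x|=m+j$ and $|\bar x|=m+N-j$. So $b(|x|)b(|\bar x|)$ is given by (5).

Counting matchings between the $+$ singles and the $-$ singles gives

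$$(j)_r(N-j)_r=r!\sum_{\mathcal M}\ \prod_{\{l,l'\}\in\mathcal M}\mathbf 1\{\omega_l\ne\omega_{l'}\},$$

where $\mathcal M$ runs over all collections of $r$ disjoint two-element sets of singles. Multiplying two singles by $\mathbf 1\{\omega_l\ne\omega_{l'}\}$ produces a pair. This pair is marked exactly when one of the singles was marked. Every term is therefore a nonnegative multiple of a diagram. ∎

**Lemma 3 (Prediction).** Assume (A1) and (A4), and let $\Psi\in\mathcal D$. Then $\mathcal P\Psi=\Psi^s+\Psi^o$, where $\Psi^s$ is nonnegative and symmetric, $\Psi^o\in\mathcal D$, and $\Psi^o\le(1-\theta^2)\mathcal P\Psi$ pointwise.

*Proof.* By linearity, let $\Psi$ be a diagram. Coordinate $l$ evolves by the matrix $A\otimes A$, where $A=A^{(l)}$. In the order $00,11,+,-$, write $A\otimes A=J+R$ with $J=\det A\cdot\operatorname{diag}(0,0,1,1)$ and

$$R=\begin{bmatrix}A_{00}^2&A_{01}^2&A_{00}A_{01}&A_{00}A_{01}\\A_{10}^2&A_{11}^2&A_{10}A_{11}&A_{10}A_{11}\\A_{00}A_{10}&A_{01}A_{11}&A_{01}A_{10}&A_{01}A_{10}\\A_{00}A_{10}&A_{01}A_{11}&A_{01}A_{10}&A_{01}A_{10}\end{bmatrix}.$$

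By (A1), $J\ge0$. The matrices $R$ and $A\otimes A$ differ only in their last two diagonal entries, where $A\otimes A$ has $A_{00}A_{11}$. So (A4) gives

$$R\ge\theta\,(A\otimes A)\quad\text{entrywise}.\tag{6}$$

Call a function of one coordinate *neutral* if it is a nonnegative combination of the two fixed blocks and the unmarked single. The last two columns of $R$ agree, so every row of $R$ is neutral. The last two rows also agree; denote this common row by $\nu$.

Expand $\mathcal P\Psi$ by choosing $J$ or $R$ at each coordinate. Up to nonnegative constants, the blocks transform as follows.

- A fixed block is annihilated by $J$, and becomes neutral under $R$.
- A single, marked or not, is preserved by $J$ and becomes $\nu$ under $R$.
- A pair, marked or not, is preserved by $(J,J)$ and becomes $\nu\otimes\nu$ under $(R,R)$.
- Under $(J,R)$ or $(R,J)$, a pair becomes a single at the $J$ coordinate times $\nu$ at the other. This single is marked exactly when the pair was marked.

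Let $\Psi^s$ be the sum of the terms that use $R$ at every coordinate of the marked block. These terms contain only unmarked blocks, so $\Psi^s$ is symmetric. Every other term retains exactly one marked block, so their sum $\Psi^o$ lies in $\mathcal D$.

The function $\Psi^s$ is obtained from $\Psi$ by applying $R$ at one or two coordinates and $A\otimes A$ at all the others. By (6), $\Psi^s\ge\theta^2\mathcal P\Psi$. ∎

*Proof of the theorem.* Define the unnormalized kernel of the window,

$$K=P_{k-n+1}B_{k-n+1}\cdots P_kB_k.$$

By (A4), $K(u,x)>0$ if and only if $B_k(x)>0$. It suffices to consider such states $x$, since both filters vanish elsewhere.

Let $u$ and $\bar u$ differ in exactly one coordinate. The indicator $\Phi_0$ of the point $(u,\bar u)$ is a diagram. Let $\Phi_t$ be its image after $t$ steps of prediction and update, so that $\Phi_n(x,\bar x)=K(u,x)K(\bar u,\bar x)$. We claim that

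$$\Phi_t=\Phi_t^s+\Phi_t^o,\qquad\Phi_t^s\ge0\text{ symmetric},\qquad\Phi_t^o\in\mathcal D,\qquad\Phi_t^o\le(1-\theta^2)^t\,\Phi_t.\tag{7}$$

For $t=0$ take $\Phi_0^s=0$. Given (7) at time $t$, split $\mathcal P\Phi_t^o=\Psi^s+\Psi^o$ by Lemma 3, and set

$$\Phi_{t+1}^s=\mathcal B(\mathcal P\Phi_t^s+\Psi^s),\qquad\Phi_{t+1}^o=\mathcal B\Psi^o.$$

The first function is nonnegative and symmetric. The second lies in $\mathcal D$ by Lemma 2, and

$$\Phi_{t+1}^o\le(1-\theta^2)\,\mathcal B\mathcal P\Phi_t^o\le(1-\theta^2)^{t+1}\Phi_{t+1}.$$

This proves (7). With $\rho=(1-\theta^2)^n$, it follows that

$$\Phi_n(\bar x,x)\ge\Phi_n^s(\bar x,x)=\Phi_n^s(x,\bar x)\ge(1-\rho)\,\Phi_n(x,\bar x).$$

Equivalently,

$$\frac{K(\bar u,x)}{K(\bar u,\bar x)}\ge(1-\rho)\,\frac{K(u,x)}{K(u,\bar x)}.$$

Any two states are joined by at most $L$ single coordinate changes. Hence, for all $u$ and $\bar u$,

$$K(\bar u,x)K(u,\bar x)\ge\gamma_n\,K(u,x)K(\bar u,\bar x).$$

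Average $\bar u$ over $\pi_{k-n}$ and $u$ over $\tilde\pi_{k-n}$, and divide by the two normalizing constants. This gives $\pi_k(x)\tilde\pi_k(\bar x)\ge\gamma_n\tilde\pi_k(x)\pi_k(\bar x)$. Summing over $\bar x$ yields the left inequality in (4). The right inequality follows by interchanging the two filters. Finally, $\|\pi_k-\tilde\pi_k\|_{\rm TV}\le1-\gamma_n\le L\rho$. ∎

### C. Proof of Theorem 3

The choice of $n$ gives $\gamma_n\ge1-Le^{-\theta^2n}\ge1-\epsilon/4\ge e^{-\epsilon/2}$. By Theorem 2, the filter restarted from the all-off state satisfies $e^{-\epsilon/2}\tilde\pi_k(E)\le\pi_k(E)\le e^{\epsilon/2}\tilde\pi_k(E)$.

Since (A3) implies (A2), Theorem 1 applies to the window. With probability at least $1-\delta$, the estimate $\hat\pi$ is within a factor $e^{\pm\epsilon/2}$ of $\tilde\pi_k(E)$. Combining the two factors proves the bounds. The network has $O(nL)$ arcs, which gives the stated cost. ∎

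### D. Proof of Theorem 4

*Encoding a flow problem.* Consider a directed graph on nodes $1,\dots,k+1$. Each arc $e$ has a gain $g_e\in\{1,2\}$ and carries flow $g_e\zeta_e$, where the $\zeta_e$ are independent random bits. Each node has a prescribed net outflow, and these sum to zero.

Represent the arc $e:a\to a'$ by a two-state chain of gain $g_e$:

- if $a<a'$, the chain equals $\zeta_e$ for $a\le t<a'$;
- if $a>a'$, the chain equals $1-\zeta_e$ for $a'\le t<a$;
- at all other times the chain is zero.

Every transition matrix is the identity or has rank one, so it is TP2. The weighted sum of the chains at time $t$ is a known constant plus the net flow out of $\{1,\dots,t\}$. There is thus a noiseless observation sequence $y_{1:k}$ that occurs exactly when all prescribed outflows are met.

*Statement 3.* Direct the edges of a balanced bipartite graph from left to right, with unit gains and fair bits. Prescribe outflow $1$ at left nodes and $-1$ at right nodes. Then $2^Lp(y_{1:k})$ is the number of perfect matchings, which is #P-hard to compute [20].

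*Statement 1(a).* We reduce from Exact Cover [21]. Given nonempty subsets $C_1,\dots,C_m$ of a finite set $U$, add the set $C_0=U$. Create a node of net inflow one for each element of $U$. Create a source $o$ of net outflow $|U|$, and number it $k+1$.

For each set $C=\{e_1,\dots,e_c\}$, create nodes $p_1,q_1,\dots,p_c,q_c$ of net outflow zero. Add arcs $p_i\to q_i$ of gain two. Add arcs $o\to p_i$, $q_i\to e_i$ and $q_i\to p_{i+1}$ of gain one, where $p_{c+1}=p_1$.

At each $p_i$ and each $q_i$, one arc of gain two is balanced against two arcs of gain one. Conservation forces their three bits to agree. So all bits belonging to $C$ agree, and feasible bit vectors correspond bijectively to exact covers by $C_0,\dots,C_m$.

Let $\zeta^*$ be the bit of the arc $o\to p_1$ belonging to $C_0$. Give $\zeta^*=1$ prior probability $1/10$, and let all other bits be fair. The cover $\{C_0\}$ is feasible, so $y_{1:k}$ has positive probability.

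If the original instance has no exact cover, the posterior probability of $\zeta^*=1$ is one. Otherwise it is at most $1/10$. Since $o=k+1$, the corresponding chain equals $1-\zeta^*$ at time $k$. An approximate filter would distinguish the two cases. This would give NP $\subseteq$ BPP, and hence NP = RP.

*Statement 1(b).* Regard a chain of gain two as a chain on $\{0,1,2\}$ that never visits $1$. Regard a chain of gain one as a chain that never visits $2$. Give the unused state a copy of an adjacent row. All matrices remain TP2.

*Statement 1(c).* For each arc $p\to q$ of gain two, insert two new nodes of net outflow zero immediately before and after $q$. Let their numbers be $t$ and $t+2$. Replace the arc by ordinary unit arcs $p\to t$ and $p\to t+2$, together with one further chain.

This chain equals a fair bit $\zeta$ at time $t$, equals $1-\zeta$ at time $t+1$, and is zero otherwise. It uses the non-TP2 matrix that interchanges the two states. It represents the unit arcs $t\to q$ and $t+2\to q$ with a common bit, so it reproduces the arc of gain two.

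*Statement 1(d).* Number the endpoints of each arc of gain two consecutively, as $t$ and $t+1$. Its chain is then nonzero only at time $t$. Delete this chain, and let the sensor at time $t$ report only that the sum lies in $\{y_t-2,y_t\}$. The deleted bit is determined by the sum, so the posterior of the remaining bits is unchanged.

*Statement 2.* In the instance of 1(b), encode state $i$ at time $t$ as $3t+i$, for $0\le t\le k$. Send the last three states to state $3k+2$. Each chain is now time-homogeneous, and the sum at time $t$ is shifted by the known amount $3tL$.

Two rows with the same $t<k$ have nonnegative $2\times2$ minors because the original matrices are TP2. For any other two rows, every support point of the earlier row is at most every support point of the later row, so their minors are nonnegative as well. The new matrices are therefore TP2. ∎

## References

[1] V. Krishnamurthy and C. R. Rojas, "Reduced complexity filtering with stochastic dominance bounds: A convex optimization approach," arXiv:1407.0738, 2014.

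[2] Z. Ghahramani and M. I. Jordan, "Factorial hidden Markov models," *Machine Learning*, vol. 29, 1997.

[3] M. Jerrum, A. Sinclair and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," *J. ACM*, vol. 51, 2004.

[4] X. Chen and K. Liu, "An FPRAS for counting common bases of two matroids," arXiv:2610.06724, 2026.

[5] R. Barrios and I. Sgouralis, "Tensorized algorithms and scalable filtering methods for hidden Markov and factorial hidden Markov models," arXiv:2607.07008, 2026.

[6] J. Z. Kolter and T. Jaakkola, "Approximate inference in additive factorial HMMs with application to energy disaggregation," *Proc. AISTATS*, 2012.

[7] X. Boyen and D. Koller, "Tractable inference for complex stochastic processes," *Proc. UAI*, 1998.

[8] P. Rebeschini and R. van Handel, "Can local particle filters beat the curse of dimensionality?" *Ann. Appl. Probab.*, vol. 25, 2015.

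[9] L. Rimella and N. Whiteley, "Exploiting locality in high-dimensional factorial hidden Markov models," *J. Mach. Learn. Res.*, vol. 23, 2022.

[10] D. Sheldon and T. G. Dietterich, "Collective graphical models," *Proc. NIPS*, 2011.

[11] D. A. Hameedi, "From exponential to polynomial: An exact filter for high-dimensional MSM models," arXiv:2608.22864, 2026.

[12] R. Atar and O. Zeitouni, "Lyapunov exponents for finite state nonlinear filtering," *SIAM J. Control Optim.*, vol. 35, 1997.

[13] A. F. Veinott and H. M. Wagner, "Optimal capacity scheduling I," *Oper. Res.*, vol. 10, 1962.

[14] M. Mihail and P. Winkler, "On the number of Eulerian orientations of a graph," *Algorithmica*, vol. 16, 1996.

[15] J. van den Berg and A. Gandolfi, "BK-type inequalities and generalized random-cluster representations," *Probab. Theory Relat. Fields*, vol. 157, 2013.

[16] C. McQuillan, "Approximating Holant problems by winding," arXiv:1301.2880, 2013.

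[17] J. Borcea, P. Brändén and T. M. Liggett, "Negative dependence and the geometry of polynomials," *J. Amer. Math. Soc.*, vol. 22, 2009.

[18] M. Jerrum, L. Valiant and V. Vazirani, "Random generation of combinatorial structures from a uniform distribution," *Theoret. Comput. Sci.*, vol. 43, 1986.

[19] G. E. Andrews, *The Theory of Partitions*. Addison-Wesley, 1976, ch. 3.

[20] L. Valiant, "The complexity of computing the permanent," *Theoret. Comput. Sci.*, vol. 8, 1979.

[21] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
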